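# Online Active Perception Matches a Clairvoyant Scheduler with Polylogarithmic Budget Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that gathers information under a budget often learns only at runtime which sources are available. The worth of a reading, however, can depend on the sources that appear later. We ask how much extra budget compensates for this lack of foresight. The benchmark is an optimal adaptive scheduler that knows all future sources. For an arbitrary exogenous process with $d$ states and horizon $T$, we show that a budget larger by a factor $O((\log T)^d)$, for fixed $d$, suffices to come within any fixed additive error of the benchmark, at every step and for every bounded reward. The selection rule uses neither the dynamics, the reward, nor the belief. The exponent cannot be lowered below $d-3$, and for hidden Markov models the optimal factor is $(\log T)^{\Theta(d)}$. For sources with bounded likelihood ratios, the optimal factor is independent of the horizon and nearly linear in $d$, whereas greedy mutual information selection needs a factor $\Omega(T)$ with four states. Finally, we prove that no model-free rule has polylogarithmic overhead once the readings are used to control the state.

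## I. Introduction

A monitoring agent often relies on sensors that it does not own, such as cameras carried by passing vehicles. These sources come and go, and each query has a cost. Ghasemi and Topcu [1] formulated the resulting online selection problem for partially observable Markov decision processes (POMDPs). Their agent greedily maximizes the mutual information between the current state and the sources it selects.

The goal behind that rule is long-run reward, which a single step does not determine. A reading can be useless now and decisive once a complementary source arrives. The natural benchmark is therefore a *clairvoyant* policy, which knows all future sources, plans over the whole horizon, and adapts to what it observes. An online agent cannot match this benchmark with the same budget. We study the *overhead*, that is, the factor by which its budget must be enlarged.

Small disadvantages can accumulate, so one might expect the overhead to grow polynomially with the horizon $T$. It does for the greedy rule. We show that a different rule does exponentially better. For $d$ states and a fixed tolerance on the average reward, the results are as follows.

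1. For arbitrary sources, overhead $(C+C(\log T)/d)^d$ suffices at a unit budget, where $C$ is a constant. Arbitrary costs and budgets are also covered (Theorem 1).
2. This growth is necessary, up to a constant factor in the exponent, even for time-homogeneous hidden Markov models and agents that know the model. For general processes with fixed $d$, the exponent is tight up to an additive constant (Theorem 2).
3. For sources with bounded likelihood ratios, the optimal overhead lies between $\Omega(d)$ and $O(d\log d)$, with no dependence on $T$. Greedy selection needs $\Omega(T)$ even then (Theorems 1 and 3).
4. The upper bounds assume that the selected readings do not influence the state. Without this assumption, model-free selection needs overhead $\exp(\Omega((\log T)^{1-O(1/d)}))$ (Theorem 4).

The upper bounds rest on a sparsification result. Every family of sources, however large, contains a small subset that is nearly as informative as every affordable subset, about every hidden variable and under every prior.

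### A. Related Work

Sensor scheduling for hidden Markov models is usually posed as a planning problem with a known family of sensors [2], [3]. For unknown future sources, the analysis in [1] compares the greedy set with the best set for a single step. Williams et al. [4] show that sequential greedy selection attains half of the best open-loop information about a variable that renders the observations conditionally independent, such as the whole trajectory. This gives no guarantee for a particular quantity on which the reward depends. Chen et al. [5] compete with an optimal adaptive policy using extra tests, for a static state and a known family of tests. To our knowledge, no overhead sublinear in the horizon was known against a clairvoyant adaptive scheduler for general finite-state sources.

In linear Gaussian models, a sensor is summarized by one matrix. Exact-budget selection for Kalman filtering is hard to approximate [6], but spectral methods give strong guarantees with extra budget [7], [8]. The spectral spanners of Indyk et al. [8] and the peeling construction of Mahabadi and Vuong [9] are the closest precedents for our algorithm. For finite-state sources, the information matrix depends on the belief and is not additive across sources, so those results do not apply directly.

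We use the less noisy order of Körner and Marton [10]. Its relation to $\chi^2$-divergence and the Loewner order is developed by Makur and Polyanskiy [11]. Lemma 4 extends the standard proof that the order tensorizes [12] to an adaptive competitor. We also use barycentric spanners [13], determinant local search [14], and an entropy pigeonhole argument in the style of [15]. Theorem 4 combines Valiant's amplification [16], implemented in small width as in Brody and Verbin [17], with hidden checks in the spirit of finite-state verifiers [18].

## II. Preliminaries and Problem Statement

This section introduces the order used to compare sources and then states the online problem. Logarithms are natural, and all observations and targets are finite-valued.

### A. Preliminaries

**1) Information sources.** Let $S$ be a set of $d\ge2$ states. Source $i$ has a cost $c^i>0$ and outputs $\omega^i$ with law $O_i(s,\cdot)$ in state $s$. Different sources are independent given the state. For a set $A$ of sources, $\omega^A$ is the tuple of outputs and $O_A$ is the product kernel. We write $\mathbb E_s$ for expectation in state $s$. A source is *$\kappa$-noisy* if $O_i(s,\omega)\le\kappa\,O_i(s',\omega)$ for all $s,s',\omega$.

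**2) Comparison of sources.**

**Definition 1.** We write $A\succeq_\delta B$ if
$$I(u;\omega^B)\le I(u;\omega^A)+\delta$$
for every joint law of $(u,s)$, where the outputs depend on $(u,s)$ only through $s$.

For $\delta=0$, this is the less noisy order. A set dominates its subsets with zero error, and errors add along chains. Since the joint law is arbitrary, the inequality also holds after conditioning on any variable that leaves the law of $\omega^{A\cup B}$ given $(u,s)$ unchanged. In particular,
$$A\succeq_\delta B\ \text{ and }\ D\cap(A\cup B)=\emptyset\quad\Longrightarrow\quad A\cup D\succeq_\delta B\cup D. \tag{1}$$

**3) Fisher matrices.** For a positive vector $q\in\mathbb R^S$, define
$$J_A(q)=\sum_\omega\frac{O_A(\cdot,\omega)\,O_A(\cdot,\omega)^\top}{q\cdot O_A(\cdot,\omega)},$$
omitting outputs that are impossible in all states. Maximizing separately over each value $f(\omega)$ gives
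$$v^\top J_A(q)v=\max_f\sum_s\big(2v_s\,\mathbb E_sf(\omega^A)-q_s\,\mathbb E_sf(\omega^A)^2\big). \tag{2}$$
In the Loewner order $\preceq$, the matrix $J_A(q)$ is therefore increasing in $A$ and decreasing in $q$. It is homogeneous of degree $-1$ in $q$.

Suppose that the law $b$ of $s$ has full support, and let $v_u=\Pr(s=\cdot\mid u)-b$. Then
$$I(u;\omega^A)=\mathbb E_u\int_0^1(1-\tau)\,v_u^\top J_A(b+\tau v_u)\,v_u\,d\tau. \tag{3}$$
This is Taylor's formula for $\tau\mapsto D_{KL}((b+\tau v_u)O_A\,\|\,bO_A)$, whose value and first derivative vanish at zero.

### B. Problem Statement

At step $t\le T$, the hidden state is $s_t\in S$ and the agent receives a free *native* observation $o_t$. A finite family $\mathcal X_t$ of sources and a budget $\bar c_t$ are then revealed. The agent selects a subset of $\mathcal X_t$, observes its outputs, and makes a decision $a_t$ from a finite set. It earns an unobserved reward $R_t(u_t,a_t)\in[0,1]$. The *target* $u_t$ is a hidden variable with at most $d$ values. In a hidden Markov model, the target is the state.

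**Assumption 1.** The joint law of the states, native observations, and targets does not depend on the agent's choices. Given all these variables, the outputs of all sources at all steps are independent, and source $i\in\mathcal X_t$ has law $O_i(s_t,\cdot)$.

No Markov or mixing property is required. The assumption covers sensor scheduling for hidden Markov models, as well as any POMDP whose motion is governed by a fixed policy of the native observations. Section IV discusses feedback from the selected sources to the motion.

We call $(\mathcal X_t,\bar c_t)_{t\le T}$ the *schedule*. It is fixed in advance. A subset of $\mathcal X_t$ is *feasible* if its cost is at most $\bar c_t$. Let $k_t$ be the largest size of a feasible set, and let $k=\max(1,k_1,\dots,k_T)$.

A clairvoyant policy knows the schedule and selects feasible sets based on its observations so far. An online policy knows the schedule only up to the current step. It has overhead $\beta$ if it always spends at most $\beta\bar c_t$. Both may use the model, the rewards, and randomization. A selection rule is *oblivious* if, for fixed parameters, it is a deterministic function of $(\mathcal X_t,\bar c_t)$ alone.

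**Problem 1.** Given $\varepsilon>0$, find an online policy of least overhead whose expected average reward $\frac1T\sum_t\mathbb E R_t(u_t,a_t)$ is at most $\varepsilon$ below that of every clairvoyant policy, on every schedule.

## III. Online Active Perception with Budget Overhead

We solve Problem 1 with an oblivious selection rule. The model and the reward enter only when the agent makes the Bayes-optimal decision from its observations.

### A. Proposed Algorithm

A *$\delta$-block* of a family $\mathcal Y$ is a subset $G\subseteq\mathcal Y$ such that $G\succeq_\delta\{j\}$ for every $j\in\mathcal Y$. The next two lemmas give blocks whose size does not depend on the number of sources or on their alphabets.

**Lemma 1.** For $0<\delta\le1/2$, every finite family has a $\delta$-block of size at most
$$\Gamma(\delta)=\Big(C+\frac{C\log(1/\delta)}{d}\Big)^d,$$
where $C$ is an absolute constant.

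**Lemma 2.** Every finite family of $\kappa$-noisy sources has a $0$-block of size at most $\lceil(2\kappa^2+1)d\rceil$.

The first block spans the Fisher matrices at a logarithmic grid of beliefs. The second locally maximizes one determinant. Each is computed with a number of arithmetic operations polynomial in the input size and the stated size bound.

**Algorithm 1: Oblivious selection at step $t$**

*Input:* $\mathcal X_t$, $\bar c_t$, horizon $T$, accuracy $\delta$, number of repetitions $r$.

1. Set $\mathcal Y=\mathcal X_t$.
2. Repeat the following $r$ times. For $j=k_t,k_t-1,\dots,1$:
   - Compute a $\delta/(k_tT)$-block $G_j$ of $\{i\in\mathcal Y:c^i\le\bar c_t/j\}$.
   - Select the sources in $G_j$ and remove them from $\mathcal Y$.
3. Read all selected sources.

We call the set selected in one repetition a *core*.

### B. Theoretical Analysis

Let $\chi=1$ if the costs within each step are equal, and let $\chi=1+\log k$ otherwise. We first pass from single sources to feasible sets.

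**Lemma 3.** Let $G$ be a core built from the remaining family $\mathcal Y$, using blocks of size at most $m$. Then $G$ costs at most $\chi m\bar c_t$, and $G\succeq_{\delta/T}\iota$ for every feasible $\iota\subseteq\mathcal Y$.

We next pass from one step to an adaptive competitor. Let $y_t$ denote the history of a clairvoyant policy through step $t$.

**Lemma 4.** For each $\tau\le t$, fix $D_\tau\subseteq\mathcal X_\tau$ and a core $G^\tau$ of $\mathcal X_\tau\setminus D_\tau$. Let $z$ consist of $o_1,\dots,o_t$ and the outputs of $D_1,\dots,D_t$. For every function $u$ of the states, native observations, and targets,
$$I(u;z,y_t)\le I(u;z,\omega^{G^1},\dots,\omega^{G^t})+\delta.$$

More information about a target need not give better decisions. Reading several disjoint cores closes this gap and yields the main guarantee.

**Theorem 1.** Let $0<\delta\le1/2$, and let $h_t$ be the history of Algorithm 1. The overhead is at most $r\chi\,\Gamma(\delta/(kT))$. Under Assumption 1, the following hold for every schedule, every clairvoyant policy, and every $t\le T$.

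(a) For every function $u$ of the states, native observations, and targets,
$$I(u;h_t)\ge I(u;y_t)-\delta.$$

(b) For every reward function, the expected reward at step $t$ of the Bayes decision given $h_t$ is at least that of the clairvoyant policy minus
$$\sqrt{\tfrac12\Big(\tfrac{\log d}{r}+\delta\Big)}.$$

If all sources are $\kappa$-noisy, the blocks of Lemma 2 give (a) and (b) with $\delta=0$ and overhead at most $r\chi\lceil(2\kappa^2+1)d\rceil$.

For $\varepsilon\le1/2$, take $r=\lceil\varepsilon^{-2}\log d\rceil$ and $\delta=\varepsilon^2$. Problem 1 is then solved with overhead
$$O\Big(\frac{\chi\log d}{\varepsilon^2}\Big)\Big(C+\frac{2C\log(kT/\varepsilon)}{d}\Big)^d$$
in general, and with overhead $O(\chi\kappa^2d\log d/\varepsilon^2)$ for $\kappa$-noisy sources. The guarantee holds at each step, so it also covers discounted rewards. If the family and budget never change, the algorithm reads one static set, which competes with every dynamic scheduling policy for every model.

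## IV. Lower Bounds

We now show that the growth in Theorem 1 is unavoidable. Throughout this section, all costs and budgets equal one. The first result applies to every online policy, including those that know the model and have unlimited computation.

**Theorem 2.** Let $m\ge8$ and $L\ge2$ be integers, and suppose that $\log T\ge3mL\log L$. There are a time-homogeneous hidden Markov model with $4(m+1)$ states and a random schedule of binary sources such that:

- a clairvoyant policy earns expected average reward at least $0.85$;
- every online policy with overhead at most $10^{-6}L^{m-1}/m$ earns at most $0.55$.

The sources depend only on a function of the state with $m+2$ values, and the reward depends only on one bit.

**Corollary 1.** Let $\varepsilon=1/4$.

(a) For hidden Markov models with $36\le d\le\frac13\log T$, the optimal worst-case overhead $\beta^*$ satisfies
$$10^{-6}\Big(\frac{\log T}{d}\Big)^{d/40}\le\beta^*\le\Big(\frac{C'\log T}{d}\Big)^{d},$$
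where $C'$ is an absolute constant.

(b) For general processes with fixed $d\ge10$, the optimal worst-case overhead is at least $(\log T)^{d-3-o(1)}$ and at most $O((\log T)^d)$.

The next result shows that the bound for noisy sources is nearly tight in $d$, and that greedy selection does not attain it.

**Theorem 3.** The following hold for time-homogeneous hidden Markov models with $3$-noisy sources.

(a) For every $d$ divisible by $8$, there is a model with horizon $O(d^2)$ on which every online policy with overhead at most $10^{-6}d$ loses at least $0.3$ in average reward on some schedule.

(b) For every $T\ge4$, there are a four-state model and a fixed family of sources on which the greedy rule of [1], with any overhead at most $T/4$, loses at least $0.09$. The same holds for exact maximization of the mutual information with the current state.

Finally, consider dropping Assumption 1. An online *controller* cannot compete at any budget. For example, it may have to commit to one of two corridors before learning which one a camera will cover. One might still hope that oblivious *selection* remains cheap when the controller knows the whole schedule. This also fails.

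**Theorem 4.** For every $m\ge2$, there is $c_m>0$ such that the following holds for all large $T$. There is a family of
$$N\ge\exp\big(c_m(\log T)^{1-1/m}\big)$$
binary $3$-noisy sources on $6m+8$ states, available at every step, with this property. For each source $j^*$, there is a POMDP with time-varying, action-dependent transitions in which a policy reading only $j^*$ earns expected average reward at least $0.85$, while every policy that never reads $j^*$ earns at most $0.02$.

An oblivious rule with overhead below $N$ omits the same source at every step. It therefore fails on one of these POMDPs. Under Assumption 1, the same family requires only an overhead independent of $T$.

## V. Conclusion

We determined how much extra sensing budget replaces knowledge of future sources when the observed process is exogenous. The overhead is polylogarithmic in the horizon, with an exponent proportional to the number of states, and it is independent of the horizon for noisy sources. One oblivious rule achieves these bounds for all dynamics and rewards simultaneously.

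Two questions remain open. The constant in the exponent for hidden Markov models is not determined. For controlled dynamics we proved only a lower bound, and we do not know whether overhead $T^{o(1)}$ suffices for fixed $d$ when the controller knows the schedule.

## Appendix A: Proof of Lemma 1

Set
$$\lambda=\Big(\frac{\delta}{4d}\Big)^2,\qquad L=\Big\lfloor\frac{\log(d/\lambda)}{d}\Big\rfloor+1,\qquad K=4d^3e^d.$$
Let $\mathcal Q$ consist of the vectors in $\{1,e^{-d},\dots,e^{-(L-1)d}\}^S$ whose largest coordinate is $1$. Then $|\mathcal Q|\le dL^{d-1}$.

**Step 1: spanning the Fisher matrices.** We use the following result of [13]. Every finite set of vectors contains a basis of its span in which each of its vectors has coefficients in $[-2,2]$, and such a basis can be found in polynomial time.

Fix $\hat q\in\mathcal Q$. Write $J_i(\hat q)=\sum_{a=1}^dx_{ia}x_{ia}^\top$ for each source $i\in\mathcal Y$. Choose such a basis $(w_l)$ among the vectors $x_{ia}$, and select the sources to which its members belong. Let $P$ be the union of these selections over $\hat q$. Thus $|P|\le d^2L^{d-1}$.

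By Cauchy–Schwarz, $x_{ja}x_{ja}^\top\preceq4d\sum_lw_lw_l^\top$. By (2), each $w_lw_l^\top\preceq J_P(\hat q)$. Hence $J_j(\hat q)\preceq4d^3J_P(\hat q)$ for all $j\in\mathcal Y$.

Now let $q$ be a belief whose coordinates are all at least $\lambda/d$. Rounding up the coordinates of $q/\|q\|_\infty$ gives $\hat q\in\mathcal Q$ with $e^{-d}\hat q\le q/\|q\|_\infty\le\hat q$. Monotonicity and homogeneity give
$$J_j(q)\preceq K\,J_P(q). \tag{4}$$

**Step 2: arbitrary priors.** Fix a law of $(u,s)$. Let $\xi$ be an independent Bernoulli variable with mean $\lambda$, and replace $s$ by a fresh uniform state when $\xi=1$. Write $I'$ for mutual information under this modified law. For every set $A$,
$$I'(u;\omega^A,\xi)=(1-\lambda)I(u;\omega^A).$$
We have $I(u;\omega^A)\le\log d$ and $H(\xi)+\lambda\log d\le(2+\log d)\sqrt\lambda\le\delta/2$. Therefore
$$I(u;\omega^A)-\delta/2\le I'(u;\omega^A)\le I(u;\omega^A).$$
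Under the modified law, every belief in (3) has coordinates at least $\lambda/d$. Equations (3) and (4) give $I'(u;\omega^j)\le KI'(u;\omega^P)$. Consequently, for every law of $(u,s)$ and every $j\in\mathcal Y$,
$$I(u;\omega^P)\ge\frac{I(u;\omega^j)-\delta/2}{K}. \tag{5}$$

**Step 3: removing the factor $K$.** Let $\ell=\lceil K\log(2\delta^{-1}\log d)\rceil$. Apply Step 1 repeatedly to the sources not yet selected, obtaining disjoint sets $P_1,\dots,P_\ell$. Let $G$ be their union.

The claim is immediate for $j\in G$. If $j\notin G$, then $j$ was available in every round. Put $g_a=I(u;\omega^{P_1\cup\dots\cup P_a})$. Applying (5) conditionally on the outputs of the first $a$ sets gives
$$g_{a+1}-g_a\ge\frac{I(u;\omega^j\mid\omega^{P_1\cup\dots\cup P_a})-\delta/2}{K}\ge\frac{I(u;\omega^j)-g_a-\delta/2}{K}.$$
Iterating,
$$I(u;\omega^j)-\delta/2-g_\ell\le(1-1/K)^\ell\log d\le\delta/2.$$
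Thus $G$ is a $\delta$-block.

With $\Lambda=\log(1/\delta)$, we have $L\le4+2\Lambda/d$ and $\ell\le(K+1)d(1+\Lambda/d)$. Hence $|G|\le\ell d^2L^{d-1}\le(C+C\Lambda/d)^d$. ∎

## Appendix B: Proof of Lemma 2

Let $m=\lceil(2\kappa^2+1)d\rceil$. If there are at most $m$ sources, take all of them. Otherwise fix a state $s_0$ and put $p_i=O_i(s_0,\cdot)$, which is positive on every possible output. Define
$$B_i(s,\omega)=\frac{O_i(s,\omega)-p_i(\omega)}{\sqrt{p_i(\omega)}},\qquad F_i=B_iB_i^\top.$$
Determinants and inverses are taken on the range of $\sum_iF_i$. If this range is zero, all sources are uninformative and there is nothing to prove.

Start with a set $G$ of $m$ sources for which $W=\sum_{i\in G}F_i$ is invertible. Exchange one source for another as long as this multiplies $\det W$ by more than $1+d/m$. For rational inputs, the number of exchanges is polynomial in $m$ and the input size.

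At termination, some $i\in G$ has $\operatorname{tr}(W^{-1}F_i)\le d/m$, since these traces sum to at most $d$. For $j\notin G$,
$$1+\frac dm\ge\frac{\det(W-F_i+F_j)}{\det W}\ge\Big(1-\frac dm\Big)\big(1+\operatorname{tr}(W^{-1}F_j)\big).$$
Here we used $(W-F_i)^{-1}\succeq W^{-1}$, the bound $\det(\mathrm{Id}-X)\ge1-\operatorname{tr}X$ for $0\preceq X\preceq\mathrm{Id}$, and the bound $\det(\mathrm{Id}+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. It follows that
$$\operatorname{tr}(W^{-1}F_j)\le\frac{2d}{m-d}\le\kappa^{-2}.$$

Let $f$ be any real function of $\omega^j$. We construct a function of $\omega^G$ with the same mean and no larger variance in every state. Put
$$x=\sqrt{p_j}\,(f-\mathbb E_{s_0}f),\qquad x_i=B_i^\top W^{-1}B_jx,\qquad f_i=x_i/\sqrt{p_i}.$$
Then $\sum_{i\in G}B_ix_i=B_jx$, and
$$\sum_{i\in G}\|x_i\|^2=x^\top B_j^\top W^{-1}B_jx\le\kappa^{-2}\|x\|^2=\kappa^{-2}\operatorname{Var}_{s_0}f.$$
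Define $g=\mathbb E_{s_0}f+\sum_{i\in G}(f_i(\omega^i)-\mathbb E_{s_0}f_i)$. The first identity gives $\mathbb E_sg=\mathbb E_sf$ for every $s$. Independence and the noise condition give
$$\operatorname{Var}_sg\le\sum_{i\in G}\mathbb E_sf_i^2\le\kappa\sum_{i\in G}\|x_i\|^2\le\kappa^{-1}\operatorname{Var}_{s_0}f\le\operatorname{Var}_sf.$$
Thus $\mathbb E_sg^2\le\mathbb E_sf^2$. By (2), $J_G(q)\succeq J_j(q)$ for all positive $q$. Equation (3), together with continuity for priors without full support, yields $G\succeq_0\{j\}$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

**Lemma 3.** Block $G_j$ costs at most $m\bar c_t/j$. Summing over $j$ gives at most $m\bar c_t(1+\log k)$. With equal costs, the core has at most $mk_t$ sources and costs at most $m\bar c_t$.

Write $G_{>j}=\bigcup_{a>j}G_a$. Starting from $\iota_{k_t}=\iota$, we construct decreasing sets $\iota_j$ such that $|\iota_j|\le j$, $\iota_j\cap G_{>j}=\emptyset$, and
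$$G_{>j-1}\cup\iota_{j-1}\ \succeq_{\delta/(k_tT)}\ G_{>j}\cup\iota_j. \tag{6}$$

If $|\iota_j\setminus G_j|\le j-1$, set $\iota_{j-1}=\iota_j\setminus G_j$. Then (6) holds by inclusion.

Otherwise, $\iota_j$ has exactly $j$ elements and is disjoint from $G_j$. Its cheapest element $e$ costs at most $\bar c_t/j$ and lies outside $G_{>j}$. Hence $e$ belongs to the family from which $G_j$ was built. Set $\iota_{j-1}=\iota_j\setminus\{e\}$. The block property and (1), with $D=G_{>j}\cup\iota_{j-1}$, give (6).

Since $\iota_0=\emptyset$, chaining (6) proves the lemma. ∎

**Lemma 4.** By conditioning on its random seed, we may assume that the clairvoyant policy is deterministic. Let $y_0$ be empty, and define
$$\Phi_\tau=I(u;z,y_\tau,\omega^{G^{\tau+1}},\dots,\omega^{G^t}).$$
To compare $\Phi_\tau$ with $\Phi_{\tau-1}$, condition on
$$w=(z,y_{\tau-1},\omega^{G^{\tau+1}},\dots,\omega^{G^t}).$$
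This determines the set $\iota$ that the clairvoyant policy selects at step $\tau$. The later cores are fixed sets, so $w$ involves no output from step $\tau$ outside $D_\tau$. Those remaining outputs therefore retain their product law given $(u,s_\tau,w)$.

Given $w$, the new content of $y_\tau$ is $\omega^{\iota\setminus D_\tau}$. By Lemma 3,
$$I(u;\omega^{\iota\setminus D_\tau}\mid w)\le I(u;\omega^{G^\tau}\mid w)+\delta/T.$$
Hence $\Phi_\tau\le\Phi_{\tau-1}+\delta/T$, and so $\Phi_t\le\Phi_0+\delta$. ∎

## Appendix D: Proof of Theorem 1

The overhead bounds follow from Lemmas 1–3. Part (a) is Lemma 4 with all $D_\tau$ empty.

For part (b), fix $t$ and, as before, the seed of the clairvoyant policy. Let $z_j$ consist of the native observations and the outputs of the first $j$ cores, over all steps through $t$. Apply Lemma 4 with $D_\tau$ equal to the union of the first $j-1$ cores at step $\tau$. This gives
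$$I(u_t;y_t\mid z_{j-1})\le I(u_t;z_j)-I(u_t;z_{j-1})+\delta.$$
Over $j=1,\dots,r$, the differences on the right sum to at most $H(u_t)\le\log d$. For some $j$, therefore,
$$I(u_t;y_t\mid z_{j-1})\le\frac{\log d}{r}+\delta. \tag{7}$$

Draw $y'$ from the conditional law of $y_t$ given $z_{j-1}$, using fresh randomness. The left side of (7) is the KL divergence between the laws of $(u_t,z_{j-1},y_t)$ and $(u_t,z_{j-1},y')$. By Pinsker's inequality, applying the clairvoyant decision rule to $y'$ loses at most $\sqrt{(r^{-1}\log d+\delta)/2}$ in expected reward.

This is a randomized decision based on $h_t$, so the Bayes decision given $h_t$ does at least as well. The simulation is used only in the analysis. The Bayes decision itself requires no knowledge of future sources. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

We use a standard testing bound. The affinity of two laws is $\sum\sqrt{P_0P_1}=1-\frac12\sum(\sqrt{P_0}-\sqrt{P_1})^2$. Suppose that a transcript has $n$ episodes and that, for every past, the laws of the next episode under $\theta=0$ and $\theta=1$ have affinity at least $1-a$. Summing over the last episode first shows that the complete transcripts have affinity at least $1-na$. Their total variation distance is then at most $\sqrt{2na}$. For a fair bit $\theta$,
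$$\Pr(\text{correct guess})\le\tfrac12+\tfrac12\sqrt{2na}. \tag{8}$$

**Construction.** Let $\mathcal U$ be a largest level set of the coordinate sum on $\{0,\dots,L-1\}^m$. Its size $N$ satisfies $L^{m-1}/m\le N\le L^m$. For distinct $x,y\in\mathcal U$, some coordinate has $x_i\ge y_i+1$.

Set $M=3mN$ and $\alpha=4000/T$. We have $\log M\le2m\log L$ and $\log4000\le mL\log L$. The hypothesis on $T$ therefore gives $\alpha\le M^{-L}$.

Time is divided into two-step episodes. The state consists of a permanent fair bit $\theta$, a variable $z\in\{0,\dots,m\}$ drawn uniformly at the start of each episode, and the position within the episode. There are no native observations. The reward is one for guessing $\theta$ correctly and zero otherwise.

At the first step of an episode, there is one source for each $x\in\mathcal U$. It raises an *alarm* with probability
$$\alpha M^{x_z}\ \text{ if }z\ge1,\qquad \alpha m\theta\ \text{ if }z=0.$$
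At the second step there is a single source, whose index $y\in\mathcal U$ is drawn uniformly and independently for each episode. It raises a *flag* with probability
$$M^{-y_z}\ \text{ if }z\ge1,\qquad 1\ \text{ if }z=0.$$
All alarm probabilities are at most $1/M$. The sources depend only on $z$ and, when $z=0$, on $\theta$. This gives $m+2$ possibilities.

**The clairvoyant policy.** It reads source $x=y$ and then the flag. Both fire with probability $(1+\theta)\rho$, where $\rho=\alpha m/(m+1)$. At any time $t\ge T/10$, the number $n'$ of complete episodes is at least $T/21$, so $n'\rho\ge169$.

The policy guesses $\theta=1$ if both have fired in more than $\frac32n'\rho$ episodes. By Chebyshev's inequality, its error probability is at most $8/(n'\rho)<0.05$. Its expected average reward is at least $0.9\cdot0.95>0.85$.

**Online policies.** Fix the seed of an online policy with overhead $\beta\le10^{-6}N$, and give it every flag for free. In each episode it selects a set $\iota$ of at most $\beta$ sources before seeing $y$.

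Given $\iota$ and $y$, let $P_\theta$ be the law of the alarm set and the flag. The two laws agree on outcomes without a flag, and on flagged outcomes they differ only through the event $z=0$. We bound the contributions of flagged outcomes to $\sum(\sqrt{P_1}-\sqrt{P_0})^2$ using
$$(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}.$$

- *No alarm.* Here $P_0\ge1/(m+1)$ and $|P_1-P_0|\le\beta\alpha m/(m+1)$. The contribution is at most $\beta^2\alpha^2m$.
- *Two or more alarms.* The total difference in probability is at most $\beta^2\alpha^2m/2$.
- *One alarm, from $x\ne y$.* A coordinate with $x_z\ge y_z+1$ gives
$$P_0\ge\frac{\alpha M(1-\beta/M)}{m+1}\ge\frac{\alpha M}{2(m+1)}.$$
Since $|P_1-P_0|\le\alpha m/(m+1)$, these outcomes contribute at most $2\beta\alpha m/M$ in total.
- *One alarm, from $y$.* This contributes at most $\alpha$. It is possible only if $y\in\iota$, which has probability at most $\beta/N$.

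Since $\beta\alpha\le N/M^2=1/(3mM)$, the average over $y$ of the total contribution is at most
$$\alpha\beta\Big(\frac{3m}{M}+\frac1N\Big)=\frac{2\alpha\beta}{N}.$$
Include $y$ in the transcript, and apply (8) with $a=\alpha\beta/N$ and $n\le T$. Then $na\le0.004$, so every guess is correct with probability at most $0.55$. This proves Theorem 2. ∎

**Corollary 1.** The upper bounds follow from Theorem 1. For the lower bounds, Theorem 2 implies that each online policy within its overhead bound loses at least $0.3$ on some fixed schedule.

For (a), take $m=\lfloor d/4\rfloor-1\ge d/5$ and $L=\lfloor\sqrt{(\log T)/(3m)}\rfloor$, adding unused states if necessary. Then $m\ge8$, $L\ge2$, $3mL\log L\le\log T$, and $L\ge((\log T)/d)^{1/4}$. Hence
$$L^{m-1}/m\ge L^{m/2}\ge((\log T)/d)^{d/40}.$$

For (b), take $m=d-2$. Let the state be the $(m+2)$-valued variable seen by the sources, and let the target be $\theta$. Choosing $L=\lfloor\log T/(3m\log\log T)\rfloor$ gives the bound. ∎

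## Appendix F: Proof of Theorem 3

In both parts, the reward is one for correctly guessing a permanent fair bit $\theta$. A *noisy copy* of a bit equals that bit with probability $3/4$.

**(a)** Let $d=8m$ and $T=2100m^2$. Use two-step episodes, each with a fresh uniform $z\in\{1,\dots,m\}$ and a fresh fair bit $\xi$.

At the first step, source $j\in\{1,\dots,m\}$ outputs a noisy copy of $\theta\oplus\xi$ if $z=j$, and a fair bit otherwise. At the second step, there is one source with a uniform index $y$. It outputs a noisy copy of $\xi$ if $z=y$, and a fair bit otherwise.

The parity of the two outputs indexed by $y$ equals $\theta$ with probability $\frac12+\frac1{8m}$. From time $T/10$ onward, the clairvoyant policy has at least $100m^2$ such parities. By Hoeffding's inequality, their majority errs with probability at most $e^{-100/32}<0.05$. Its expected average reward exceeds $0.85$.

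Suppose that an online policy selects $\iota$ at the first step. If $y\notin\iota$, all its readings in the episode are independent fair bits under either value of $\theta$. If $y\in\iota$, their likelihood relative to fair bits is $1\pm1/(4m)$, with opposite signs for the two values of $\theta$. The affinity is then at least $1-1/(16m^2)$.

Applying (8) with $a=\beta/(16m^3)$ and $n=T/2$ bounds the online reward by $0.55$.

**(b)** The state is $(\theta,z)$, where $z$ is a fresh fair bit at each step. Let $p=1/T$. One source outputs a noisy copy of $\theta$ with probability $p$, and a blank otherwise. Each of $T$ further sources outputs a noisy copy of $z$ with probability $2p$, and a blank otherwise.

Let $i_0$ be the mutual information between a fair bit and a noisy copy of it. While the belief about $\theta$ is uniform, the marginal gain of the first source is $pi_0$. After $a<T/4$ sources about $z$ have been selected, another has marginal gain at least
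$$2p(1-2p)^ai_0>pi_0.$$
Neither greedy nor exact maximization ever selects the source about $\theta$, so both earn $1/2$. Always reading that source earns
$$\frac12+\frac1{4T}\sum_{t=1}^T\big(1-(1-p)^t\big)\ge\frac12+\frac1{4e}>0.59.\qquad∎$$

## Appendix G: Proof of Theorem 4

We first construct a coin that source $j^*$ can bias slightly more than all other sources together. We then amplify this advantage with a program whose memory is kept by the agent and checked by the POMDP.

**Step 1: the sources.** Let $z$ be uniform on $\{0,1,2\}$, and let $N\ge4$. Set
$$\phi_j(z)=\cos\Big(\frac{2\pi j}{N}-\frac{2\pi z}{3}\Big),\qquad\sigma=1-\cos\frac{2\pi}{N},\qquad p=\frac{\sigma}{25N^2}.$$
Source $j\in\{1,\dots,N\}$ raises an alarm with probability $p(1+\phi_j(z)/2)$. It is $3$-noisy.

Fix $j^*$, and put $\psi=\phi_{j^*}-\frac14+\frac\sigma8$. Then $|\psi|\le5/4$ and $\mathbb E\psi\le-1/8$. We also have $\mathbb E\phi_j=0$ and $\mathbb E\phi_i\phi_j=\frac12\cos(2\pi(i-j)/N)$. Thus $\mathbb E[\psi(1+\phi_j/2)]$ equals $\sigma/8$ for $j=j^*$ and is at most $-\sigma/8$ otherwise.

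After reading sources, the agent chooses a bit $e$. Choosing $e=1$ exactly when $j^*$ alarms gives $\mathbb E[e\psi]=p\sigma/8$.

Suppose instead that the agent reads all other sources. In every state, any set of sources is silent with probability at least $1-\frac32Np$. If it chooses $e=1$ on the corresponding outcomes, the contributions to $\mathbb E[e\psi]$ are at most:

- $-\frac18+2Np\le0$ for no alarm;
- $p(-\frac\sigma8+3Np)\le0$ for any one specified alarm;
- $\frac54\cdot\frac12(\frac32Np)^2\le\frac{p\sigma}{16}$ in total for two or more alarms.

Every strategy without $j^*$ therefore has $\mathbb E[e\psi]\le p\sigma/16$.

Let $p_0=(\sqrt5-1)/2$. Toss a coin whose probability of heads, given $e$ and $z$, is
$$p_0+\tfrac14\big(e\psi(z)-3p\sigma/32\big)\in[0,1].$$
With $j^*$, the agent attains heads probability $p_0+\eta$. Without it, the agent attains at most $p_0-\eta$. Here $\eta=p\sigma/128=\Theta(N^{-6})$.

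**Step 2: amplification.** Following [16], [17], take a complete binary formula with alternating OR and AND levels and one coin at each leaf. Two levels map the probability of a one by $x\mapsto1-(1-x^2)^2$. The only interior fixed point is $p_0$, and the derivative there exceeds $1.5$.

For a depth $D=O(\log N)$, the formula therefore accepts independent coins of mean $p_0+\eta$ with probability at least $0.99$. For mean $p_0-\eta$, it accepts with probability at most $0.01$. By monotone coupling, the latter bound also holds if each coin has conditional mean at most $p_0-\eta$ given the past. The formula has $n=2^D=N^{O(1)}$ leaves.

The formula can be evaluated from left to right with at most $D+1$ program states at each position. It suffices to record the highest ancestor of the current leaf, if any, whose fully read left child forces its value. Label the program states by distinct vectors in a level set $\mathcal U\subseteq\{0,\dots,L-1\}^m$, as in Appendix E. For fixed $m$, this is possible with $2\le L=O(D^{1/(m-1)})$.

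**Step 3: the POMDP.** Set
$$M=10^4nm,\qquad\alpha=M^{-L},\qquad\rho=\alpha M/100.$$
A nonabsorbing state consists of $z$, a hidden register $g\in\{0,\dots,m\}$, and the last coin. There are also two absorbing states, *win* and *lose*, in which the sources behave as if $z=0$. This gives $6m+8$ states. The reward is one in *win* and zero elsewhere. The native observation reveals the last coin and whether absorption has occurred.

Time is divided into runs of $n$ steps. Whenever a program state $x$ is produced, $z$ is redrawn uniformly. Independently, $g$ is set to $i\ge1$ with probability $\alpha M^{x_i}$, and to zero otherwise. The vector $x$ is not stored, but the agent can compute it. The process starts by producing the initial program state.

An action consists of the bit $e$ and a declared program state $y$ for the current position. The transition has three parts.

1. The coin of Step 1 is tossed.
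2. If $g\ge1$, the process moves to *lose* with probability $M^{-y_g}$.
3. If the process survives, the program advances from $y$ using the coin. At the end of a run, with probability $\rho$ the process moves to *win* or *lose* according to the program's output. Otherwise, the program restarts.

Given $x$, the register is independent of everything that the agent has observed. The probability of losing in part 2 is therefore
$$\alpha\sum_{i=1}^mM^{x_i-y_i}.$$
It equals $\alpha m$ if $y=x$, and is at least $\alpha M=100\rho$ if $y\ne x$.

**Step 4: the two values.** Suppose that $T\ge100n/\rho$.

With source $j^*$, the agent declares truthfully and chooses $e$ as in Step 1. Its probability of failing a check during a run is at most $n\alpha m=\rho/100$. Each run ends in *win* with probability at least $0.98\rho$, and in absorption with probability between $\rho$ and $1.01\rho$. The first tenth of the horizon contains at least $9/\rho$ runs. The agent thus reaches *win* in that period with probability at least $0.96$, and its expected average reward is at least $0.85$.

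Now take any policy that never reads $j^*$. Condition on a history at which a complete run starts without prior absorption. Let $\lambda$ be the probability that the policy makes a false declaration in this run before absorption. Counting coins after absorption as tails, Steps 1 and 2 give
$$\Pr(\text{win in this run})\le\rho(0.01+\lambda).$$
The final absorption rule and the check on the first false declaration give
$$\Pr(\text{absorption in this run})\ge\max\{\rho,\,100\rho\lambda\}.$$
The first probability is at most $0.02$ times the second. Summing over runs shows that the policy reaches *win* with probability at most $0.02$.

Finally, for fixed $m$,
$$\log(100n/\rho)=O(L\log N)=O\big((\log N)^{m/(m-1)}\big).$$
For all large $T$, the condition $T\ge100n/\rho$ therefore allows $N\ge\exp(c_m(\log T)^{1-1/m})$. ∎
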